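# The weakest hypothesis for the sharpened Karush-John optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier and Schichl showed that the multipliers of concave constraints can be left out of the nontriviality requirement in the Karush-John conditions. For finite-dimensional programs with continuously differentiable data, we determine exactly which systems of constraints have this property at a given point, whatever the objective and the remaining constraints are. The answer is a covering condition that depends on the number $r$ of remaining equations. For $r=0$ it is Abadie's condition. For analytic systems it reduces to a test on finite directed graphs when $r=1$, and Abadie's condition suffices for almost every Jacobian of the remaining equations. For polynomial systems with rational coefficients, the covering condition is decidable if and only if $r\le1$.

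**Keywords:** optimality conditions, Karush-John conditions, constraint qualifications, decidability

**MSC Classification:** 90C30, 90C46

## 1 Introduction

The Karush-John (or Fritz John) conditions hold at every local solution of a smooth nonlinear program. Their content lies in the requirement that some multiplier is nonzero. If a few active inequality constraints have positively dependent gradients, their multipliers alone meet this requirement, and nothing is learned about the objective. It is therefore useful to know which multipliers may be excluded from it.

Neumaier & Schichl [16, 18] proved that the multipliers of concave constraints may be excluded. Their motivation came from global optimization, where this shortens the equation that normalizes the multipliers. Concavity is not necessary: weaker sufficient conditions follow from the calculus of normal cones [17] and from the method of tents [4]. For the Kuhn-Tucker conditions, the weakest hypothesis was found by Gould & Tolle [12]. We know of no corresponding result for the sharpened Karush-John conditions.

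This article supplies such a result for continuously differentiable data (Theorem 3.1). Being necessary, the new hypothesis is implied by every other sufficient condition. Example 4.5 satisfies it although neither the normal cone condition nor the tent condition holds. Section 4 also gives explicit criteria. Section 5 shows that, once two further equations are present, no condition that an algorithm can decide is equivalent to the hypothesis.

## 2 Known results

We consider the program

$$\min f(x)\quad\text{s.t.}\quad C(x)\ge0,\quad G(x)\ge0,\quad F(x)=0.\tag1$$

All functions are continuously differentiable near $\widehat x\in\mathbb R^n$, inequalities are componentwise, and $g$ is the gradient of $f$. The map $F$ has $r$ components, and $G$ has any finite number. We do not remove $G$ by slack variables, since this would increase $r$.

The **sharpened conditions** hold at a feasible point $\widehat x$ if there are $\kappa\ge0$ and vectors $y,w,z$ with

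$$\kappa g(\widehat x)=C'(\widehat x)^Ty+G'(\widehat x)^Tw+F'(\widehat x)^Tz,\tag2$$

$$\inf(y,C(\widehat x))=0,\qquad\inf(w,G(\widehat x))=0,\tag3$$

$$(\kappa,w,z)\ne0.\tag4$$

Here $\inf$ is the componentwise minimum. The classical conditions have $(\kappa,y,w,z)\ne0$ in place of (4).

**2.1 Theorem. (Neumaier & Schichl [16, Theorem 3.1])**
*If $C$ is convex near $\widehat x$ and $G$ is absent, the sharpened conditions hold whenever $\widehat x$ is a local solution of (1).*

This also follows from the enhanced Fritz John conditions of Bertsekas & Ozdaglar [3].

From now on, $C$ is fixed on an open neighborhood $U$ of $\widehat x=0$, and $C(0)\ge0$. Let $J$ be the set of indices with $C_j(0)=0$, and put

$$S=\{x\in U\mid C(x)\ge0\},\qquad A=C'(0)_{J:},\qquad L=\{p\mid Ap\ge0\}.$$

We write $V$ for the span of $L$, $d$ for its dimension, and $L_0$ for the interior of $L$ relative to $V$. The **tangent cone** $T$ of $S$ consists of the limits of $x_k/t_k$ with $x_k\in S$ and $t_k\downarrow0$. It is closed and lies in $L$. **Abadie's condition** [1] is $T=L$.

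**2.2 Theorem. (Gould & Tolle [12])**
*The Kuhn-Tucker conditions hold for every objective that is differentiable at $0$ and has a local minimum on $S$ there, if and only if $L$ is the closed convex hull of $T$.*

This theorem allows no further constraints. In their presence, each of the following hypotheses is known to give (2)–(4) at a local solution.

* **Normal cone condition.** The limiting normal cone of $S$ at $0$ lies in $\{-A^Ty\mid y\ge0\}$; see [17, Chapter 6]. This holds under a local error bound for $C\ge0$, which in turn follows from most of the usual constraint qualifications. Gfrerer & Ye [11] discuss these and use such a bound for one block of constraints.
* **Tent condition** (Boltyanskii [4]). There is a continuous map $\sigma$ from a neighborhood of $0$ in $L$ to $S$ with $\sigma(v)=v+o(|v|)$.

Bressan [5] showed that approximations by Clarke cones and by tents cannot be mixed freely.

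Besides the lemma of Farkas and Brouwer's fixed point theorem, we need the following alternative; see [13].

**2.3 Theorem. (Motzkin)**
*If $M_2$ has at least one row, exactly one of the following systems is solvable:*

(i) $M_1s\ge0,\ M_2s>0$;

(ii) $M_1^Ty_1+M_2^Ty_2=0,\ y_1\ge0,\ y_2\ge0,\ y_2\ne0$.

For real analytic $C$, the intersection of $S$ with a small closed ball is globally subanalytic. We use these standard facts on globally subanalytic sets and maps [8]:

* Sets have finitely many connected components, and curve selection and definable choice hold.
* Functions of one variable are continuously differentiable and monotone on some interval $(0,t_0)$.
* A map defined on $L$ is continuous outside a closed set of dimension less than $d$.
* For $X\neq\emptyset$, the frontier $\overline X\setminus X$ has smaller dimension than $X$.

## 3 An exact form of the sharpened conditions

A **test pair** of order $r$ consists of a unit vector $p\in L_0$ and a matrix $B\in\mathbb R^{r\times n}$ with

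$$Bp=0,\qquad BV=\mathbb R^r.$$

Test pairs exist precisely when $r<d$. Fix $\varepsilon_0\in(0,1]$ such that $U$ contains the closed ball of radius $\varepsilon_0$. For $0<\varepsilon\le\varepsilon_0$ we define the **sector**

$$S(p,\varepsilon)=\{x\in S\mid 0<|x|\le\varepsilon,\ |x/|x|-p|\le\varepsilon\}.$$

Let $X,Y\subseteq\mathbb R^n\setminus\{0\}$ be disjoint, possibly empty, and suppose that $X_0=X\cup\{0\}$ and $Y_0=Y\cup\{0\}$ are compact. We call $(X,Y)$ **ordered by** $b\in\mathbb R^n$ if $b^Te\ge0$ for every limit

$$e=\lim\frac{x_k-x_k'}{|x_k-x_k'|},\qquad x_k\in X_0,\quad x_k'\in Y_0,\quad x_k\ne x_k',\quad x_k,x_k'\to0.$$

A **$B$-cover** of a set is a representation of it as $\bigcup_{i=1}^r(X_i\cup Y_i)$, where $(X_i,Y_i)$ is ordered by the $i$th row of $B$. For $r=0$, only the empty set has a $B$-cover. The **covering condition** of order $r$ is:

> **CC($r$).** If $(p,B)$ is a test pair of order $r$, then no sector $S(p,\varepsilon)$ has a $B$-cover.

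Families of pairs of disjoint closed sets are classical in dimension theory (Eilenberg & Otto [9]). The restriction on secants adapts them to continuously differentiable data.

**3.1 Theorem. (Exact hypothesis for the sharpened conditions)**
*For every $r\ge0$, the following are equivalent.*

(i) *CC($r$) holds.*

(ii) *The sharpened conditions hold at $0$ for all continuously differentiable $f,G,F$ such that $F$ has $r$ components and $0$ is a local solution of (1).*

*If $d\ge1$, then CC($d-1$) implies CC($r$) for all $r$. If CC($d-1$) fails, the sharpened conditions fail for a problem with linear $f$, with $d-1$ equations, and without $G$.*

Thus convexity in Theorem 2.1 can be replaced by CC($d-1$), and by nothing weaker. For $d=0$ no hypothesis is needed.

The main step is to recover a smooth system of equations from a cover.

**3.2 Lemma.** *Let $Z\subseteq\mathbb R^n\setminus\{0\}$, with $Z\cup\{0\}$ compact. Then $Z$ has a $B$-cover if and only if some map $F$, continuously differentiable near $Z\cup\{0\}$, satisfies $F(0)=0$ and $F'(0)=B$ and has no zero in $Z$.*

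*Proof.* For $r=0$, both statements say that $Z$ is empty. Let $r\ge1$. Given $F$, put

$$X_i=\{x\in Z\mid F_i(x)=\|F(x)\|_\infty\},\qquad Y_i=\{x\in Z\mid F_i(x)=-\|F(x)\|_\infty\}.$$

These sets are closed in $Z$ and cover it, and $X_i\cap Y_i=\emptyset$. For $x\in X_i\cup\{0\}$ and $x'\in Y_i\cup\{0\}$ tending to $0$, continuity of $F'$ gives

$$0\le F_i(x)-F_i(x')=B_{i:}(x-x')+o(|x-x'|).$$

So we have a $B$-cover.

For the converse, let $(X,Y)$ be ordered by $b$. It suffices to construct a continuously differentiable $\varphi:\mathbb R^n\to\mathbb R$ with

$$\varphi(0)=0,\qquad\varphi'(0)=b^T,\qquad\varphi>0\text{ on }X,\qquad\varphi<0\text{ on }Y.\tag5$$

The functions belonging to the $r$ pairs of a cover then form the required $F$.

Let $\eta(t)$ be the least nonnegative number such that $b^T(x'-x)\le\eta(t)|x-x'|$ for all $x\in X_0$ and $x'\in Y_0$ of norm at most $t$. The function $\eta$ is bounded and nondecreasing. Since the pair is ordered, $\eta(t)\to0$ as $t\to0$. Hence

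$$\theta(t)=t+4\int_2^3\eta(ts)\,ds$$

is continuous and increasing on $[0,\infty)$, with $\theta(0)=0$ and $\theta(t)>4\eta(2t)$ for $t>0$.

Let $\rho(x,x')$ be the infimum of $\int\theta(|\gamma|)\,|d\gamma|$ over the polygonal paths $\gamma$ from $x$ to $x'$. It is symmetric and satisfies the triangle inequality. For $x\ne x'$ and $M=\max(|x|,|x'|)$ we have

$$\eta(M)|x-x'|<\tfrac14\theta(M/2)|x-x'|\le\rho(x,x')\le\theta(M)|x-x'|.\tag6$$

The upper bound comes from the straight segment. For the lower bound, follow any path from an endpoint of norm $M$. Along its initial piece of length $|x-x'|/4\le M/2$, the norm is at least $M/2$. From (6) we obtain

$$b^Tx'-b^Tx<\rho(x,x')\qquad(x\in X_0,\ x'\in Y_0,\ x\ne x').\tag7$$

Following McShane's extension formula [15], define

$$h_+(v)=\min_{x\in X_0}\big(b^Tx+\rho(x,v)\big),\qquad h_-(v)=\max_{x'\in Y_0}\big(b^Tx'-\rho(x',v)\big),$$

and $h=(h_++h_-)/2$. By (7), $h_\pm(0)=0$. For $v\in X$ we have $h_+(v)\le b^Tv$, and (7) gives $h_-(v)<b^Tv$. For $v\in Y$ we similarly have $h_-(v)\ge b^Tv$ and $h_+(v)>b^Tv$. Thus $b^Tv-h(v)$ has the signs required in (5). Moreover, $|h(v)-h(v')|\le\rho(v,v')$. By (6), $h$ is locally Lipschitz, $h(v)=o(|v|)$, and $|\nabla h(v)|\le\theta(|v|)$ almost everywhere.

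It remains to smooth $h$, which we do in the standard way. The function

$$a(v)=\min\big(|v|^2,\ |b^Tv-h(v)|+\operatorname{dist}(v,X_0\cup Y_0)\big)$$

is continuous and positive for $v\ne0$. Take a locally finite smooth partition of unity $\chi_1,\chi_2,\dots$ on $\mathbb R^n\setminus\{0\}$ with compact supports. Let $h_k$ be a mollification of $h$ with radius so small that, on the support of $\chi_k$,

$$|h_k-h|<a,\qquad|h_k-h|\,|\nabla\chi_k|\le2^{-k}|v|,\qquad|\nabla h_k|\le\theta(2|v|).$$

Put $\widetilde h=\sum\chi_kh_k$ and $\widetilde h(0)=0$. For $v\neq0$ we have $|\widetilde h-h|<a$ and, since $\sum\nabla\chi_k=0$,

$$|\nabla\widetilde h|=\Big|\sum\chi_k\nabla h_k+\sum(h_k-h)\nabla\chi_k\Big|\le\theta(2|v|)+|v|.$$

Also $\widetilde h(v)=o(|v|)$. So $\widetilde h$ is continuously differentiable, with zero gradient at $0$. On $X\cup Y$ we have $a(v)\le|b^Tv-h(v)|$. Therefore $\varphi(v)=b^Tv-\widetilde h(v)$ satisfies (5). □

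*Proof of Theorem 3.1.* Assume (i). Let $0$ be a local solution at which (2)–(4) cannot be satisfied. Put $g=g(0)$ and $B=F'(0)$, and let $D$ consist of the rows of $G'(0)$ that belong to active constraints. Consider the convex cone

$$\Gamma=\{(g^Tp+\alpha,\ Dp-\beta,\ Bp)\mid p\in L,\ \alpha\ge0,\ \beta\ge0\}.$$

If $\Gamma$ is not the whole space, some nonzero vector $(\kappa,-w,-z)$ has nonnegative inner product with all of $\Gamma$. Then $\kappa\ge0$, $w\ge0$, and $(\kappa g-D^Tw-B^Tz)^Tp\ge0$ for $p\in L$. By the lemma of Farkas, $\kappa g-D^Tw-B^Tz=A^Ty$ for some $y\ge0$. With zero multipliers for the inactive constraints, this gives (2)–(4), contrary to assumption.

Hence $\Gamma$ is the whole space. In particular $BL=\mathbb R^r$, and some $p_0\in L$ satisfies

$$g^Tp_0<0,\qquad Dp_0>0,\qquad Bp_0=0.\tag8$$

Choose $p_1\in L_0$, and then $p_2\in L$ with $Bp_2=-Bp_1$. For small $\tau>0$, the vector $p_0+\tau(p_1+p_2)$ lies in $L_0$ and still satisfies (8). Normalizing it gives a test pair $(p,B)$.

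For small $\varepsilon$, every $x\in S(p,\varepsilon)$ satisfies $f(x)<f(0)$ and $G(x)\ge0$. Since $0$ is a local solution, $F$ has no zero in a sufficiently small sector. By Lemma 3.2, this sector has a $B$-cover, contradicting (i). This proves (ii). Note that only test pairs with $B=F'(0)$ were used.

Conversely, suppose that $(p,B)$ is a test pair and $S(p,\varepsilon)$ has a $B$-cover. Take $F$ from Lemma 3.2, and let $f(x)=-p^Tx$ and $G(x)=Dx$. Here $D$ has the rows $p^T$ and $\delta p^T\pm e_j^T$, where the $e_j$ form an orthonormal basis of $p^\perp$. Then $Dp>0$. For small $\delta>0$, every $x\ne0$ with $Dx\ge0$ satisfies $|x/|x|-p|\le\varepsilon$. So $0$ is an isolated feasible point, hence a local solution.

Suppose that (2) and (3) hold. Multiplying (2) by $p$ gives

$$-\kappa=y_J^TAp+w^TDp.$$

Thus $\kappa=0$, $w=0$ and $y_J^TAp=0$. The linear form $y_J^TA$ is nonnegative on $L$ and vanishes at $p\in L_0$, so it vanishes on $V$. By (2), $z^TB$ vanishes on $V$ too, and $BV=\mathbb R^r$ gives $z=0$. Hence (4) fails, and (ii) is false.

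If $r=d-1$, we can omit $G$ from this construction. Indeed, $V\cap\ker B=\mathbb Rp$, so nonzero feasible points tending to $0$ can only have the limiting directions $\pm p$. The direction $p$ is excluded because $F$ has no zero in the sector. Hence $f>0$ at all nonzero feasible points near $0$. The multipliers are treated as before.

Finally, assume CC($d-1$). For $r\ge d$, CC($r$) is vacuous. If CC($r$) fails for some $r<d-1$, take the corresponding $p$ and $F$. Append $d-1-r$ linear functions that vanish at $p$, so that the Jacobian has rank $d-1$ on $V$. The enlarged map still has no zero in the sector. By Lemma 3.2, this contradicts CC($d-1$). □

**3.3 Corollary.** *The sharpened conditions hold for all problems (1) without equations that have $0$ as a local solution, if and only if $C$ satisfies Abadie's condition.*

*Proof.* CC(0) says that all sectors are nonempty, that is, $L_0\subseteq T$. Now take closures. □

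**3.4 Corollary.** *Let $0$ be a local solution of (1), and let $D$ consist of the active rows of $G'(0)$. If CC($r$) holds and*

$$A^Ty+D^Tw+F'(0)^Tz=0,\quad y\ge0,\quad w\ge0\quad\Rightarrow\quad w=0,\ z=0,$$

*then (2) and (3) hold with $\kappa=1$.*

Indeed, $\kappa=0$ would contradict (4). Under CC($r$) alone, the multipliers can be normalized by $\kappa+\sum w_i+z^Tz=1$, an equation that does not involve $y$.

## 4 Explicit criteria

We call $q\in L_0\setminus\{0\}$ a **tent direction** if there is a continuous map $\sigma$ into $S$ with $\sigma(v)=v+o(|v|)$, defined for the small nonzero $v$ in a conic neighborhood of $q$ in $V$. The next lemma localizes the usual argument for tents.

**4.1 Lemma.** *If $(p,B)$ is a test pair and $p$ is a limit of tent directions in $\ker B$, then no sector $S(p,\varepsilon)$ has a $B$-cover.*

*Proof.* Otherwise take $F$ from Lemma 3.2. Choose a unit tent direction $q\in\ker B$ with $|q-p|<\varepsilon/2$, and a linear map $H:\mathbb R^r\to V$ with $BH=I$. Fix a small $\delta>0$. For small $t>0$ and $|u|\le\delta$, the points $x(u)=\sigma(t(q+Hu))$ lie in $S(p,\varepsilon)$. Moreover, $F(x(u))/t\to u$ uniformly as $t\to0$. For small $t$, the map $u\mapsto u-F(x(u))/t$ therefore sends the ball $|u|\le\delta$ into itself. A fixed point gives a zero of $F$ in the sector, a contradiction. □

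If $C$ is convex, then $C_J(v)\ge Av\ge0$ for small $v\in L$. So $\sigma(v)=v$ works in all directions, and we recover Theorem 2.1. For nonconvex components, curvature at the single point $0$ can be enough.

**4.2 Corollary.** *Let $J$ be partitioned into $J_1$ and $J_2$, where $C_j$ is convex for $j\in J_1$ and twice continuously differentiable for $j\in J_2$. Fix finitely many generators of the cone $\Lambda=\{y\ge0\mid A^Ty=0\}$. Suppose that, for each generator $y$ with $y_{J_2}\ne0$, the form*

$$Q_y(v)=\sum_{j\in J_2}y_j\,v^TC_j''(0)v\qquad(v\in V)$$

*is positive semidefinite of rank greater than $r$. Then CC($r$) holds.*

*Proof.* Let $(p,B)$ be a test pair. The space $V\cap\ker B$ has dimension $d-r$, and the null spaces of the forms have smaller dimension. So $p$ is a limit of unit vectors $q\in L_0\cap\ker B$ at which all these forms are positive. For such $q$ we have $Q_y(q)>0$ whenever $y\in\Lambda$ and $y_{J_2}\ne0$.

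Put $c_j=\frac12q^TC_j''(0)q$ for $j\in J_2$. By Theorem 2.3, the system

$$A_{J_1:}s\ge0,\qquad A_{J_2:}s+\tau c>0,\qquad\tau>0$$

is solvable. Otherwise some $y\in\Lambda$ and $\mu\ge0$ would satisfy $\frac12Q_y(q)+\mu=0$ and $(y_{J_2},\mu)\ne0$, which is impossible.

Scale to $\tau=1$, and let $\sigma(v)=v+|v|^2s$ for small $v\in L$. For $j\in J_1$, convexity gives $C_j(\sigma(v))\ge A_{j:}\sigma(v)\ge0$. For $j\in J_2$,

$$C_j(\sigma(v))=A_{j:}v+|v|^2A_{j:}s+\tfrac12v^TC_j''(0)v+o(|v|^2),$$

which is positive if $v$ is small and its direction is close to $q$. Hence $q$ is a tent direction, and Lemma 4.1 applies. □

The rank bound is sharp. The constraint $x_1^2+\dots+x_k^2-x_{k+1}^4\ge0$ in $\mathbb R^{k+1}$ satisfies CC($r$) for $r<k$. It violates CC($k$), as $F=(x_1,\dots,x_k)$ and $f=x_{k+1}$ show. Thus each additional equation can require a strictly stronger hypothesis, and Abadie's condition does not suffice for $r\ge1$. For analytic $C$, however, such failures are exceptional.

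**4.3 Theorem. (Analytic constraints)**
*Let $C$ be real analytic near $0$.*

(i) *Let $1\le r<d$. If Abadie's condition holds, there is a null set $\mathcal N\subset\mathbb R^{r\times n}$ such that the sharpened conditions hold whenever $0$ is a local solution of (1) and $F'(0)\notin\mathcal N$. If Abadie's condition fails, there is no such null set.*

(ii) *Suppose that $d\ge1$ and that $S\subseteq V$ near $0$, as is the case if $L$ has interior points. Then CC($d-1$) holds if and only if no nonzero vector of $L_0$ is tangent to $V\setminus S$ at $0$.*

*Proof.* We replace $S$ by its intersection with a small closed ball.

(i) Let $T=L$. For a unit vector $p\in L$, the quotient $\operatorname{dist}(tp,S)/t$ has lower limit $0$ as $t\downarrow0$. Being monotone for small $t$, it tends to $0$. The convergence is uniform, since the quotients are 1-Lipschitz in $p$. So a definable choice of a nearest point $\sigma(v)\in S$ satisfies $\sigma(v)=v+o(|v|)$ on $L$.

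The map $\sigma$ is continuous outside a closed subanalytic set $E$ of dimension less than $d$. Let $E'$ be the tangent cone of $E$ at $0$. The set $E'\times\{0\}$ lies in the frontier of $\{(v,t)\mid t>0,\ tv\in E\}$, a set of dimension at most $d$. Hence $\dim E'<d$. Every nonzero $q\in L_0\setminus E'$ is a tent direction.

Let $B$ have independent standard normal entries. Almost surely, $N=V\cap\ker B$ has dimension $d-r$. By rotational invariance, a uniformly chosen unit vector of $N$ is uniformly distributed on the unit sphere of $V$, so it lies in $E'$ with probability zero. By Fubini's theorem, for almost all $B$ the complement of $E'$ is dense in the unit sphere of $N$. For these $B$, Lemma 4.1 applies to every test pair $(p,B)$. The first part of the proof of Theorem 3.1 now gives the sharpened conditions.

If $T\ne L$, the set $L_0\setminus T$ is nonempty and open in $V$. The matrices $B$ with $BV=\mathbb R^r$ whose kernel meets this set form a nonempty open set. Each belongs to a test pair with an empty sector. The counterexample in the proof of Theorem 3.1 then works with $F(x)=Bx$.

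(ii) If there is no such tangent vector, every nonzero vector of $L_0$ is a tent direction, with $\sigma(v)=v$. Conversely, let the unit vector $p\in L_0$ be tangent to $V\setminus S$. Curve selection at $(0,0)$ in

$$\{(t,u)\mid t>0,\ u\in V\cap p^\perp,\ t(p+u)\notin S\}$$

gives a subanalytic curve $tp+\varphi(t)$ outside $S$, with $\varphi(t)\in V\cap p^\perp$ and $\varphi(t)=o(t)$. The components of $\varphi'$ are monotone near $0$, so they tend to $0$ by the mean value theorem. Put $\varphi(t)=0$ for $t\le0$, and let $\Pi$ be the orthogonal projector onto $V\cap p^\perp\cong\mathbb R^{d-1}$. Then $F(x)=\Pi x-\varphi(p^Tx)$ is continuously differentiable near $0$ and has no zero in a small sector around $p$. By Lemma 3.2, CC($d-1$) fails. □

For a single equation the exceptional cases can be identified too. Let $(p,b^T)$ be a test pair of order one. We form a directed graph whose nodes are $\{0\}$ and the connected components of $S(p,\varepsilon)$. For distinct nodes, we draw an arrow $\Gamma\to\Gamma'$ if there are $x_k\in\Gamma$ and $x_k'\in\Gamma'$, both tending to $0$, with

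$$\lim\frac{b^T(x_k'-x_k)}{|x_k'-x_k|}>0.$$

**4.4 Theorem. (One equation)**
*Suppose that all sectors have finitely many connected components, as holds for analytic $C$. Then CC(1) holds if and only if each of these graphs has a directed cycle through $\{0\}$.*

*Proof.* In a $b^T$-cover $(X,Y)$, both sets are unions of components. Since there are finitely many nodes, a partition of the components into $X$ and $Y$ is ordered by $b$ exactly when no arrow leads from a node in $X_0$ to a node in $Y_0$.

Given such a partition and a cycle $\{0\}\to\Gamma_1\to\dots\to\Gamma_k\to\{0\}$, we find successively that $\Gamma_1,\dots,\Gamma_k\subseteq X$. The last arrow is then forbidden. If there is no such cycle, let $X$ be the union of the components reachable from $\{0\}$, and let $Y$ be the union of the others. This is a $b^T$-cover. □

**4.5 Example.** Write each equation as two inequalities, and let $C\ge0$ be the system

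$$t\ge0,\qquad-t^2\le v\le t^2,\qquad v^2=t^8,\qquad uv+t^6\ge0$$

in $x=(t,u,v)$. Then $L=\{t\ge0,\ v=0\}$ and $d=2$. For small $t>0$, the set $S$ consists of the two disjoint sheets

$$v=t^4,\ u\ge-t^2\qquad\text{and}\qquad v=-t^4,\ u\le t^2.$$

The maps $(t,u,0)\mapsto(t,u,\pm t^4)$ show that every unit vector of $L_0$ other than $p=(1,0,0)$ is a tent direction.

For a test pair $(p,b^T)$ we have $b_1=0$ and $b_2\ne0$. By the symmetry $(u,v)\mapsto(-u,-v)$, we may assume $b_2>0$. For small $\delta$, the parts of the two sheets with $|u|\le\delta t$ and small $t>0$ are connected. They lie in distinct components $\Gamma_+,\Gamma_-$ of the sector. The points

$$0,\quad(t,\delta t,t^4);\qquad(t,-t^2,t^4),\quad(t,t^2,-t^4);\qquad(t,-\delta t,-t^4),\quad0$$

give the arrows $\{0\}\to\Gamma_+\to\Gamma_-\to\{0\}$. So CC(1) holds, and the sharpened conditions are valid with any number of equations.

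The normal cone condition fails. The regular normals $(-2t,\mp1,0)$ at the edges of the sheets converge to $(0,\mp1,0)$. If $F'(0)=(0,1,0)$ and $G$ is absent, the multiplier rule with the limiting normal cone is thus satisfied by $\kappa=0$ for every objective. In contrast, (2) and (4) force $\kappa>0$.

The tent condition fails too. A tent would map the segment $\{(t,u,0)\mid|u|\le t\}$, for small $t>0$, to a connected subset of the two sheets that meets both.

In fact, no argument that uses only continuity of $F$ and its differentiability at $0$ can cover this example. The function

$$F=u+2t^2\sin\big(\pi v/(2t^4)\big),\qquad F=u\ \text{ for }t=0,$$

has these two properties and vanishes on neither sheet. With $f=-t$, the origin is a local solution, but (2) and (3) imply $\kappa=z=0$.

## 5 Decidability

It is natural to ask for an analogue of Theorem 4.4 for several equations. No such criterion can be algorithmic.

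**5.1 Theorem. (Decidability of the covering condition)**
*Fix $r$. For polynomial maps $C$ with rational coefficients and $C(0)\ge0$, in arbitrarily many variables, CC($r$) is decidable if $r\le1$ and undecidable if $r\ge2$.*

Franek & Krčál [10] proved a related undecidability result for zeros that survive all small continuous perturbations. Their problem is decidable for two equations, and indeed for any even number. We use a different reduction. The idea of encoding multiplication by commuting words comes from Büchi & Senger [6] and, for groups, Ciobanu & Garreta [7].

*Proof.* Abadie's condition is a first order sentence over the reals, so it is decidable [2]. For $r=1$, compute a cylindrical algebraic decomposition of the family of sectors, with $(p,\varepsilon)$ as the first coordinates. The nonempty fibers of its cells are connected and partition each sector. Both sets of a $b^T$-cover must be unions of such fibers. So the existence of a cover is a finite disjunction of first order statements about $(p,b,\varepsilon)$, and CC(1) is decidable.

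Now let $r\ge2$. Solvability of polynomial equations in integers is undecidable [14]. By introducing unknowns for intermediate results, we can write such an equation as a system in $\nu_0,\dots,\nu_M$. It consists of $\nu_0=1$ and equations $\nu_i\nu_j=\nu_k\nu_0$ or $(\nu_i+\nu_j)\nu_0=\nu_k\nu_0$. Each of the latter has the form

$$\ell_1\ell_4=\ell_2\ell_3,\tag9$$

where each $\ell_i$ is an unknown or a sum of two unknowns.

*Step 1: maps into the plane.* Let $R$ be a wedge of oriented circles $R_0,\dots,R_M$. Each $\ell_i$ determines a loop in $R$. For each equation (9), take a torus with generating loops $\lambda,\mu$, and attach four cylinders. They join $\lambda$ to $\ell_1$, $\mu$ to $\ell_2$, $\lambda$ to $\ell_3$, and $\mu$ to $\ell_4$. Call the resulting space $Z$. Let $Z_+$ consist of $R$, the tori and the cylinders of the first two kinds. Define $Z_-$ likewise with the last two kinds.

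Triangulate $Z$ so that $R_0,R,Z_\pm$ are subcomplexes, and realize it in the standard simplex of $\mathbb R^N$, where $N$ is the number of vertices. Choose a real-linear map $c:\mathbb R^N\to\mathbb C$ with rational coefficients that maps $R_0$ to a polygon winding once around $0$. All this can be done effectively.

We claim that the integer system is solvable if and only if there is a continuous $\varphi:Z\to\mathbb C$ with $|\varphi|<5$ and

$$\varphi\ne1\text{ on }Z_+,\quad\varphi\ne-1\text{ on }Z_-,\quad|\varphi|\ne1\text{ on }R,\quad\operatorname{Re}\big((\varphi-1)\bar c\big)\ne0\text{ on }R_0.\tag{10}$$

Given $\varphi$, let $\nu_i$ be the winding number of $\varphi|_{R_i}$ around $1$. It is also the winding number around $-1$, since the loop avoids the unit circle. The last condition in (10) gives $\nu_0=1$. Because of the cylinders, $\varphi\circ\lambda$ has winding numbers $(\ell_1,\ell_3)$ around $(1,-1)$, and $\varphi\circ\mu$ has winding numbers $(\ell_2,\ell_4)$. These two loops commute in the free group $\pi_1(\mathbb C\setminus\{\pm1\})$, so they are powers of a common element. The two integer vectors are therefore linearly dependent, which is (9).

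Conversely, take an integer solution, and let $\Delta$ be the open disc of radius 5 around $0$. Put $\varphi=3c/|c|$ on $R_0$. Map every other $R_i$ to the circle of radius 3 with degree $\nu_i$, respecting the common base point. By (9), there are integers with $(\ell_1,\ell_3)=k(\alpha,\beta)$ and $(\ell_2,\ell_4)=k'(\alpha,\beta)$. Choose a loop $\gamma:S^1\to\Delta\setminus\{\pm1\}$ with winding numbers $(\alpha,\beta)$. On the torus $S^1\times S^1$, put $\varphi(s,s')=\gamma(s^ks'^{\,k'})$. The two ends of a cylinder in $Z_\pm$ now have the same winding number around $\pm1$. So $\varphi$ extends over the cylinder with values in $\Delta$ and avoids that point. This proves the claim.

*Step 2: a polynomial encoding.* For a subcomplex $Z'$, let $m_{Z'}(\zeta)$ be the sum of the monomials $\prod_{i\in\tau}\zeta_i$ over all nonempty $\tau\subseteq\{1,\dots,N\}$ that do not span a simplex of $Z'$. On the standard simplex, $m_{Z'}$ is nonnegative and vanishes exactly on $Z'$. For $v=(v_1,v')\in\mathbb C\times\mathbb R^{r-2}=\mathbb R^r$, put

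$$\begin{aligned}P(\zeta,v)={}&(|v|^2-25)\,\big(m_{Z_+}(\zeta)+|v_1-1|^2\big)\big(m_{Z_-}(\zeta)+|v_1+1|^2\big)\\&\times\big(m_R(\zeta)+(|v_1|^2-1)^2\big)\Big(m_{R_0}(\zeta)+\big[\operatorname{Re}\big((v_1-1)\overline{c(\zeta)}\big)\big]^2\Big).\end{aligned}$$

For $\zeta\in Z$, we have $P<0$ exactly when $|v|<5$ and the other four factors are nonzero. By Step 1, the integer system is solvable if and only if some continuous $\Phi:Z\to\mathbb R^r$ satisfies

$$P(\zeta,\Phi(\zeta))<0\qquad\text{for all }\zeta\in Z.\tag{11}$$

Let $C\ge0$ be the following system in $x=(t,u,\xi)\in\mathbb R\times\mathbb R^r\times\mathbb R^N$:

$$t\ge0,\qquad\xi\ge0,\qquad\sum\xi_i=t^2,\qquad m_Z(\xi)=0,\qquad t^KP(\xi/t^2,u/t^3)\ge0.$$

Here $K$ is so large that the last function is a polynomial divisible by $t^2$. The last two constraints have zero gradient at $0$. Hence $L=\{t\ge0,\ \xi=0\}$ and $d=r+1$. The points of $S$ with $t>0$ are exactly

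$$(t,\ t^3v,\ t^2\zeta)\qquad\text{with }\zeta\in Z,\ P(\zeta,v)\ge0.\tag{12}$$

*Step 3: CC($r$) holds if and only if (11) has no solution.* Suppose that $\Phi$ satisfies (11). Since $Z$ is compact, extension and approximation allow us to take $\Phi$ smooth on $\mathbb R^N$ with compact support. Put

$$F=u-t^3\Phi(\xi/t^2)\quad(t>0),\qquad F=u\quad(t\le0).$$

As $t\downarrow0$, the subtracted term is $O(t^3)$ and its first derivatives are $O(t)$, uniformly in $\xi$. So $F$ is continuously differentiable, and $F'(0)=(0,I,0)$ forms a test pair with $p=(1,0,0)$. By (11) and (12), $F$ has no zero in any sector around $p$. By Lemma 3.2, CC($r$) fails.

Now suppose that (11) has no solution, and let $(p,B)$ be a test pair. If the $u$-component of $p$ is nonzero, fix $\zeta\in Z$ and use $\sigma(t,u,0)=(t,u,t^2\zeta)$. Small vectors with direction near $p$ satisfy $|u|/t^3\ge5$, so $\sigma$ maps them into $S$. Thus $p$ is a tent direction, and Lemma 4.1 applies.

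Otherwise $p=(1,0,0)$, and $B$ is invertible on the $u$-space. Let $F$ be continuously differentiable, with $F(0)=0$ and $F'(0)=B$. By the implicit function theorem, its zeros near $0$ form a graph $u=\psi(t,\xi)$, with $\psi(0)=0$ and $\partial_t\psi(0)=0$. Hence $\psi(t,t^2\zeta)=o(t)$ uniformly for $\zeta\in Z$.

For each small $t>0$, the continuous map $\Phi(\zeta)=\psi(t,t^2\zeta)/t^3$ violates (11) at some $\zeta$. By (12), the zero $(t,\psi(t,t^2\zeta),t^2\zeta)$ of $F$ lies in $S$. For small $t$ it lies in any given sector around $p$. By Lemma 3.2, no such sector has a $B$-cover.

Thus CC($r$) holds exactly when the integer system is unsolvable, and the theorem follows. □

The systems just constructed have $r=d-1$. By Theorem 3.1, it is therefore also undecidable whether a polynomial map $C$ can take the place of the convex map in Theorem 2.1. In particular, every decidable sufficient condition misses infinitely many polynomial systems to which Theorem 3.1 applies. Otherwise a finite correction of that condition would decide the covering condition.

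## References

[1] J. Abadie, On the Kuhn-Tucker theorem, pp. 19–36 in: *Nonlinear Programming* (J. Abadie, ed.), North-Holland, Amsterdam 1967.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin 2006.

[3] D.P. Bertsekas and A.E. Ozdaglar, Pseudonormality and a Lagrange multiplier theory for constrained optimization, J. Optim. Theory Appl. 114 (2002), 287–343.

[4] V.G. Boltyanskii, The method of tents in the theory of extremal problems, Russian Math. Surveys 30:3 (1975), 1–54.

[5] A. Bressan, On the intersection of a Clarke cone with a Boltyanskii cone, SIAM J. Control Optim. 45 (2007), 2054–2064.

[6] J.R. Büchi and S. Senger, Definability in the existential theory of concatenation and undecidable extensions of this theory, Z. Math. Logik Grundlag. Math. 34 (1988), 337–342.

[7] L. Ciobanu and A. Garreta, Group equations with abelian predicates, Int. Math. Res. Not. (2024).

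[8] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497–540.

[9] S. Eilenberg and E. Otto, Quelques propriétés caractéristiques de la dimension, Fund. Math. 31 (1938), 149–153.

[10] P. Franek and M. Krčál, Robust satisfiability of systems of equations, J. ACM 62 (2015); arXiv:1402.0858.

[11] H. Gfrerer and J.J. Ye, New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis, SIAM J. Optim. 27 (2017), 842–865.

[12] F.J. Gould and J.W. Tolle, A necessary and sufficient qualification for constrained optimization, SIAM J. Appl. Math. 20 (1971), 164–172.

[13] O.L. Mangasarian, *Nonlinear Programming*, McGraw-Hill, New York 1969.

[14] Yu.V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA 1993.

[15] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934), 837–842.

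[16] A. Neumaier and H. Schichl, Sharpening the Karush-John optimality conditions, preprint, Optimization Online, 2003.

[17] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer, Berlin 1998.

[18] H. Schichl and A. Neumaier, Transposition theorems and qualification-free optimality conditions, SIAM J. Optim. 17 (2006), 1035–1055.
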